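# Which DL-Lite Ontologies Admit Small Navigational Rewritings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested two-way regular path queries can be rewritten under DL-Lite ontologies into queries for a property graph database. The recent algorithm for this task is exponential, restricts joins, and produces automata, whereas GQL patterns are expressions. In an application the ontology is fixed, so we ask for which ontologies these costs can be avoided.

We answer this for every DL-Lite$_{PG}$ TBox, with unions of conjunctive nested path queries as the target language. The answer depends only on whether the *essential depth* of the TBox is zero, finite or infinite. Join-on-free queries have linear-size rewritings into automata at finite depth, and can require size $2^{n^{\Omega(1)}}$ otherwise. With unrestricted joins, or with expressions of unrestricted nesting, polynomial size is guaranteed only at depth zero. Expressions without nesting have polynomial rewritings into expressions at finite depth, and worst-case size $2^{\Theta(n)}$ otherwise. These bounds are unconditional. Finally, for each TBox, answering join-on-free queries given as automata is in P, PSpace-complete or ExpTime-complete.

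## 1 Introduction

Query rewriting compiles an ontology into a query, so that an ordinary database system can return the answers that the ontology implies. Löhnert, Augsten, Okulmus and Ortiz [21] recently brought this technique to property graphs. Their algorithm ARCO rewrites nested two-way regular path queries (N2RPQs), and certain conjunctions of them (CN2RPQs), under ontologies in DL-Lite$_{PG}$.

ARCO has three costs. First, to account for objects that exist only by virtue of the ontology, it enumerates sets of automaton states. This was infeasible for 62 of 100 generated queries in one experiment of [21], and unnecessary for the ontology of another. Second, conjunctions must be *join-on-free*: atoms may share only answer variables. Third, the output consists of automata, which must still be turned into expressions before a GQL or Cypher engine can run them.

Worst-case results in which the ontology grows with the query do not tell the owner of a particular ontology whether a better algorithm could help. We therefore ask: *given a TBox, which of these costs are unavoidable?*

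The answer is governed by one parameter. The *essential depth* of a TBox is the greatest height of the anonymous trees in its canonical models, after redundant nodes are removed. It is finite exactly when every consistent ABox has a finite universal model. For TBoxes without data tests it is computable in polynomial time. Our contributions are as follows.

1. We classify all TBoxes by the size of rewritings into automata. At finite depth, the enumeration of state sets can be replaced by a linear construction. At infinite depth, one level of nesting forces a superpolynomial blow-up. At every positive depth, so does dropping the join-on-free restriction.
2. We give the corresponding classification for expressions. Here a single axiom such as $A\sqsubseteq\exists r.A$ forces size $2^{\Theta(n)}$ on queries without any nesting.
3. We prove a P/PSpace/ExpTime trichotomy for answering join-on-free queries, given as automata, under a fixed TBox.

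| Input query | Representation | Depth 0 | Finite depth $\ge1$ | Infinite depth |
|---|---|---|---|---|
| join-on-free CN2RPQ | automata | $O(n)$ | $O(n)$ | $2^{\Omega(n^{1/12})}$ |
| CN2RPQ | automata | $O(n)$ | $2^{\Omega(n^{1/12})}$ | $2^{\Omega(n^{1/12})}$ |
| 2RPQ (no nesting) | expressions | $O(n)$ | $n^{O(1)}$ | $2^{\Theta(n)}$ |
| N2RPQ | expressions | $O(n)$ | $2^{\Theta(n)}$ | $2^{\Omega(n)}$ |

*Table 1: Worst-case size of rewritings of queries of size $n$. Each entry holds for every TBox of the given essential depth, with constants depending on the TBox. Lower bounds hold for infinitely many $n$, against all unions of CN2RPQs in the given representation. Queries may use names that do not occur in the TBox.*

Section 2 fixes the setting and Section 3 introduces essential depth. Sections 4 and 5 treat rewritings into automata and into expressions. Section 6 proves the trichotomy, and Section 7 concludes.

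*Related Work.* Bienvenu, Calvanese, Ortiz and Šimkus [4] developed the technique on which ARCO builds. They proved N2RPQ answering in DL-Lite ExpTime-complete, using a TBox that depends on the input. Without nesting, the anonymous trees can be summarised in polynomial time [7]. Other work asks whether navigational rewritings exist at all [2, 10, 20]. We know of no earlier lower bounds on their size.

For conjunctive queries, the size of rewritings has been studied through monotone circuits [6, 18], and we borrow that method in Section 4. Those lower bounds use growing ontologies, and they measure depth without removing all redundant nodes. Closest to our question, Bienvenu et al. [5] exhibit two particular ontologies for which answering tree-shaped and linear conjunctive queries is NP-hard and LogCFL-hard, respectively. Our results cover every TBox.

Section 5 builds on lower bounds for regular expressions that describe the walks of a graph [15, 19, 22], and on the monotone expanders of Bourgain and Yehudayoff [8]. The PSpace-hardness proof adapts a method of Göller and Lohrey [17] for one-counter processes.

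## 2 Querying Property Graphs under a Fixed Ontology

We follow [21], except that qualified existential restrictions are allowed directly.

**Data model.** A *property graph* (PG) has nodes labelled by concept names, directed edges labelled by role names, and property values on both. An *ABox* is a finite PG, and its nodes are *individuals*. A *data test* compares a property with a constant; we assume this takes polynomial time. A node test holds at a node, and an edge test holds for a pair of nodes joined by an edge that passes it. Roles and edge tests can be inverted. *Homomorphisms* preserve labels, edges and the truth of tests.

**Ontology language.** A *basic concept* is $\top$, a concept name, $\exists r.\top$, or a set of node tests. A DL-Lite$_{PG}$ *TBox* is a finite set of positive and negative inclusions
$$C\sqsubseteq A,\qquad C\sqsubseteq\exists r.D,\qquad F\sqsubseteq r,\qquad C\sqsubseteq\neg C',\qquad F\sqsubseteq\neg r.$$
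Here $C,C'$ are basic concepts, $A$ is a concept name, $D$ is a concept name or $\top$, $r$ is a possibly inverted role, and $F$ is a role or a non-empty set of edge tests. A *model* of a TBox $\mathcal T$ and an ABox $\mathcal A$ is a PG that extends $\mathcal A$ and satisfies $\mathcal T$. If one exists, $\mathcal A$ is *consistent*. A model is *universal* if it maps homomorphically into every model, fixing the individuals.

**Query language.** A *symbol* is one of the following:

- $\varepsilon$, a concept test $A?$, or a node test;
- a non-empty set of roles and edge tests, which moves to a node for which all of them hold;
- a *nested test* $\langle\beta\rangle$, which holds at the nodes where a match of the N2RPQ $\beta$ starts.

An *N2RPQ* is a regular language of symbols, with finite nesting depth. It defines the pairs of nodes joined by a walk that spells one of its words. A *2RPQ* has no nested tests. The inverse $\alpha^-$ of $\alpha$ defines the converse relation.

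A *CN2RPQ* is a conjunction of atoms $\alpha(x,y)$ with a tuple of answer variables. It is *join-on-free* if each atom contains an answer variable and no other variable occurs in two atoms. A tuple of individuals is a *certain answer* if it is an answer in every model.

We consider two representations. As *automata*, an N2RPQ is a list of NFAs whose nested tests refer to other members of the list [4]. Each NFA is written once, however often it is used. As an *expression*, it is built from symbols by union, concatenation and star, with every nested test written out. The *size* is the length of the representation, with each name counting one.

**Definition 1 (Rewriting).** A *rewriting* of $q$ under $\mathcal T$ is a finite union of CN2RPQs whose answers over each consistent ABox are the certain answers to $q$.

From now on $\mathcal T$ is fixed, and all constants may depend on it.

## 3 The Essential Depth of an Ontology

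A *generator* is a concept $g=\exists r.D$ on the right of a positive inclusion of $\mathcal T$. A *witness* for $g$ at $x$ is an $r$-successor of $x$ that belongs to $D$.

For a consistent ABox $\mathcal A$, the *canonical model* $\mathcal U_{\mathcal A}$ results from applying the positive inclusions exhaustively. An inclusion $C\sqsubseteq g$ gives every node $x$ in $C$ a child $xg$ as a witness for $g$, even if there already is one. These *anonymous* nodes and their edges have no properties. It is standard that $\mathcal U_{\mathcal A}$ is a universal model, and that the subtree at $xg$, with its incoming edge, depends only on $g$ [7, 9].

Write $g'\preceq g$ if the positive inclusions make every witness for $g'$ a witness for $g$. A child $xg'$ is a witness for $g$ at $x$ exactly when $g'\preceq g$. We list the generators so that $g'$ comes before $g$ whenever $g'\preceq g$ and $g\not\preceq g'$.

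**Definition 2 (Pruned Model).** The *pruned model* $\mathcal K_{\mathcal A}$ is obtained from $\mathcal U_{\mathcal A}$ as follows. Delete $xg$, with its descendants, if $g$ has a witness at $x$ in $\mathcal U_{\mathcal A}$ that is an individual, the parent of $x$, or a child $xg'$ with $g'$ listed before $g$.

This is an explicit description of the core of the chase [13].

**Lemma 1.** *Let $\mathcal A$ be consistent.*

1. *$\mathcal K_{\mathcal A}$ is a universal model, and hence gives exactly the certain answers.*
2. *Each node $xg$ of $\mathcal K_{\mathcal A}$ is the only witness for $g$ at $x$ in $\mathcal K_{\mathcal A}$.*
3. *Each anonymous node of $\mathcal K_{\mathcal A}$ belongs to $\mathcal K_{\mathcal B}$ for some sub-ABox $\mathcal B$ with at most two nodes. If $\mathcal T$ has no data tests, $\mathcal B$ needs at most one label or edge.*

*Proof.* (1) Suppose that $x$ is kept and $xg$ is deleted. Then $g$ still has a witness at $x$, by induction on the list: individuals and parents are kept, and a witness for an earlier $g'\preceq g$ is a witness for $g$. All other inclusions survive the deletion of nodes. So $\mathcal K_{\mathcal A}$ is a model contained in $\mathcal U_{\mathcal A}$.

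(2) Another witness would be a child $xg'$ with $g'\preceq g$ and $g'$ listed after $g$. Then also $g\preceq g'$, so $xg'$ was deleted.

(3) Let the node lie in the subtree at $ag$, where $a$ is an individual. Each inclusion has a single premise about one node or one pair. So $ag$ is already generated from a sub-ABox $\mathcal B$ as stated. Every reason to delete a node of this subtree in $\mathcal U_{\mathcal B}$ is also present in $\mathcal U_{\mathcal A}$. ∎

The *type* of a node $xgg'$ is the pair $(g,g')$. It determines the children of the node in the pruned model, and hence its whole subtree. The *type graph* has as vertices the types that occur in some $\mathcal K_{\mathcal A}$, with edges from each type to the types of its children.

**Definition 3 (Essential Depth).** The *essential depth* of $\mathcal T$, or *depth* for short, is the supremum of all $k$ such that some $\mathcal K_{\mathcal A}$ has a node $ag_1\cdots g_k$ with $a$ an individual. We say that $\mathcal T$ *forks* if some vertex of the type graph has two outgoing edges that both lie on cycles.

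The depth is infinite exactly when the type graph has a cycle. Without data tests, Lemma 1(3) lets us compute the type graph and the depth in polynomial time.

By Lemma 1(2), a homomorphism of $\mathcal K_{\mathcal A}$ to itself that fixes the individuals is the identity. So $\mathcal K_{\mathcal A}$ maps injectively into every universal model. Thus the depth is finite exactly when every consistent ABox has a finite universal model.

**Example 1.** A TBox without generators has depth 0, and $\{A\sqsubseteq\exists r.\top\}$ has depth 1. The TBox $\{A\sqsubseteq\exists r.A\}$ has infinite depth and does not fork. Adding $A\sqsubseteq\exists s.A$ makes it fork. Adding $r\sqsubseteq r^-$ instead lowers its depth to 1, because the parent becomes a witness.

All our lower bounds use the anonymous nodes as memory for the query. The next lemma provides a bit, a counter and a stack, respectively. A name is *fresh* if it occurs neither in $\mathcal T$ nor in the ABox at hand. Adding fresh labels, or fresh edges between individuals, affects neither consistency nor the anonymous nodes.

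**Lemma 2.** *In each case below there is a consistent ABox $\mathcal B$ with at most two nodes, called the* seed, *in which exactly one individual $a$ carries a concept name $M$ not in $\mathcal T$, and the following holds in $\mathcal K_{\mathcal B}$. The words mentioned have no nested tests.*

1. *If the depth is at least 1, some word $\pi$ defines $\{(a,v)\}$ for a child $v$ of $a$.*
2. *If the depth is infinite, there are words $\pi,\delta$ and distinct nodes $v_0,v_1,\dots$ such that $\pi\delta^t$ defines $\{(a,v_t)\}$.*
3. *If $\mathcal T$ forks, there are words $\pi,\delta_0,\delta_1$ and distinct nodes $v_x$, for $x=x_1\cdots x_k\in\{0,1\}^*$, such that $\pi\delta_{x_1}\cdots\delta_{x_k}$ defines $\{(a,v_x)\}$.*

*Proof.* Spell a generator $\exists r.D$ as $r\cdot D?$, omitting $\top?$. If $ag_1\cdots g_k$ is in the pruned model, then by Lemma 1(2) the spelling of $g_1\cdots g_k$ leads from $a$ to this node only.

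According to the case, choose a child of an individual, a node whose type lies on a cycle, or a node whose type shows that $\mathcal T$ forks. Lemma 1(3) provides $\mathcal B$, and we add $M$ to the individual $a$ above the node. Let $\pi$ be $M?$ followed by the spelling of the way to the node. Let $\delta$, or $\delta_0$ and $\delta_1$, spell the cycles. In case 3 the cycles begin with different generators, so the nodes $v_x$ are distinct. ∎

An inverse word such as $\delta^-$ may lead to several nodes. Taking converses in case 2, however, gives
$$(\delta^-)^i\pi^-\text{ can be completed from }v_t\text{ iff }i=t,\text{ and it then ends in }a.\tag{$*$}$$

## 4 Rewriting into Automata

### 4.1 Finite Depth

At finite depth, an automaton can remember an anonymous node in its state while it stays at the individual above that node.

**Theorem 1.** *If $\mathcal T$ has finite depth, every join-on-free CN2RPQ given by automata has a join-on-free rewriting into automata of linear size, computable in polynomial time. If $\mathcal T$ has depth 0, every CN2RPQ has a linear-size rewriting, in either representation.*

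*Proof.* Let $d$ be the depth. The nodes of $\mathcal U_{\mathcal A}$ at depth at most $d$ include $\mathcal K_{\mathcal A}$, so they give the certain answers.

The usual rewriting of single atoms [9, 21] provides two kinds of expressions over $\mathcal A$. For each symbol $\sigma$ other than a nested test, $\hat\sigma$ defines the pairs of individuals that satisfy $\sigma$ in $\mathcal U_{\mathcal A}$. For each generator $g$, the test $\hat g$ holds at $a$ iff $ag$ exists in $\mathcal U_{\mathcal A}$. Only names of $\mathcal T$ need replacing, so these have size $O(|\sigma|)$ and $O(1)$.

Let $W$ be the set of sequences of at most $d$ generators in which each generator after the first is triggered by its predecessor. Replace the states $s$ of each automaton by pairs $(s,w)$ with $w\in W$. Being at $a$ in state $(s,w)$ stands for being at $aw$ in state $s$. A transition $(s,\sigma,s')$ yields the following transitions.

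- If $\sigma$ is not a nested test, $\hat\sigma$ leads from $(s,\varepsilon)$ to $(s',\varepsilon)$.
- If $w\ne\varepsilon$, and $\sigma$ is $\varepsilon$ or a concept test true at the nodes $aw$, then $\varepsilon$ leads from $(s,w)$ to $(s',w)$.
- If one of $w,w'$ extends the other by a generator $g$, and $\sigma$ holds for the pairs $(aw,aw')$, a transition leads from $(s,w)$ to $(s',w')$. Its label is $\hat g$ if $w=\varepsilon$, and $\varepsilon$ otherwise.
- If $\sigma=\langle\beta\rangle$, then $\langle\beta^w\rangle$ leads from $(s,w)$ to $(s',w)$. Here $\beta^w$ is a copy of the new automaton for $\beta$ that starts with second component $w$ and may accept with any second component.

Outermost automata start and accept with second component $\varepsilon$. By induction on the nesting depth, runs of the new automata on $\mathcal A$ correspond exactly to runs of the old ones on the nodes of depth at most $d$. The size grows by a factor $O(|W|^2)$.

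This rewrites atoms whose variables denote individuals. In a join-on-free query we first remove all other variables, as in [21]: an atom $\alpha(x,y)$ becomes $\langle\alpha\rangle(x,x)$ if $y$ is not an answer variable, and symmetrically with $\alpha^-$. At depth 0 all variables denote individuals, and the construction just substitutes $\hat\sigma$ for $\sigma$. ∎

**Example 2.** Let $\mathcal T=\{A\sqsubseteq\exists r.\top\}$ and $\alpha=r\cdot\prod_{i=1}^n(\langle r^-B_i?\rangle\cup\langle r^-C_i?\rangle)\cdot r^-$. ARCO adds a chain of transitions for each of the $2^n$ choices of tests. Theorem 1 in effect adds the single alternative $A?\cdot\prod_i(B_i?\cup C_i?)$.

### 4.2 Lower Bounds

Over an ABox with two nodes, the variables of a rewriting add little power.

**Lemma 3.** *Let $\mathcal B$ be an ABox with at most two nodes, and let $X_1,\dots,X_h$ be fresh concept names. For $\vec x\in\{0,1\}^h$, let $\mathcal B_{\vec x}$ add the labels $X_i$ with $x_i=1$ to a fixed node. Let $q$ be a union of CN2RPQs of size $z$. Whether a fixed tuple answers $q$ over $\mathcal B_{\vec x}$ is computed from $\vec x$ by a monotone circuit of size $z^{O(1)}$.*

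*Proof.* For each automaton, innermost first, compute reachability between pairs of a state and a node. This takes a monotone circuit of polynomial size. We obtain a gate for each atom and each pair of nodes, saying whether the pair satisfies the atom.

Each variable has at most two values, so a disjunct of $q$ is an instance of 2-SAT. Each false gate contributes a clause that forbids its pair, and the tuple contributes unit clauses. The instance is unsatisfiable iff some literal and its negation reach each other in the implication graph [3]. This is computed by a polynomial monotone circuit whose inputs are the negated gates. Its De Morgan dual computes satisfiability monotonically from the gates themselves. Finally, take the disjunction over all disjuncts. ∎

Alon and Boppana [1] proved that monotone circuits deciding whether a graph on $m$ vertices has a clique of size $k=\lfloor\sqrt m\rfloor$ have size $2^{\Omega(m^{1/4})}$. We store such a graph at the individual $a$ of a seed, with a fresh label $X_{uu'}=X_{u'u}$ for each edge. By Lemma 3, a query of size $O(m^3)$ that detects the cliques has only large rewritings.

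**Theorem 2.** *If $\mathcal T$ has infinite depth, there are N2RPQs of nesting depth 1, given by automata of size $O(m^3)$, all of whose rewritings have size $2^{\Omega(m^{1/4})}$.*

*Proof.* Use Lemma 2(2), and let the vertices be $0,\dots,m-1$. For large $m$, there are distinct primes $p_1,\dots,p_k$ between $m$ and $2m$.

For $i<j$, let $\beta_{ij}$ accept the words $(\delta^-)^t\pi^-X_{uu'}?$ for which $u=t\bmod p_i$ and $u'=t\bmod p_j$ are distinct vertices. It counts modulo $p_ip_j$ and has size $O(m^2)$. Put
$$\alpha=\pi\,\delta^*\cdot\prod_{i<j}\langle\beta_{ij}\rangle\cdot(\delta^-)^*\pi^-.$$
By $(*)$, all tests succeed at $v_t$ iff the $k$ residues of $t$ form a $k$-clique. Every tuple of residues occurs, by the Chinese remainder theorem. So $(a,a)$ is a certain answer iff there is a $k$-clique. ∎

The next result shows that Theorem 1 needs the join-on-free restriction at every positive depth. The query can use three nodes, while its rewriting sees only two.

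**Theorem 3.** *If $\mathcal T$ has depth at least 1, there are CN2RPQs of size $O(m^3)$, without nested tests or stars, all of whose rewritings have size $2^{\Omega(m^{1/4})}$.*

*Proof.* Use Lemma 2(1). Add a second node $b$ to the seed if it has none, and add a fresh edge $e(a,b)$. The words $\rho_0=M?$, $\rho_1=M?\cdot e$ and $\rho_2=\pi$ each define one pair. These pairs lead from $a$ to three distinct nodes, which we call $0,1,2$.

The word $\rho_i^-\rho_j$ defines $\{(i,j)\}$. The word $\rho_i^-X?\rho_j$ does so if $X$ holds at $a$, and is empty otherwise. Unions of these words express each of the following constraints in constant size.

Let the vertices be $1,\dots,m$. Use an answer variable $x$ and variables $y_{i,u}$, for $1\le i\le k$ and $0\le u\le m+1$. Require:

- $\rho_0(x,y_{i,0})$ and $\rho_2(x,y_{i,m+1})$;
- $(y_{i,u},y_{i,u+1})\in\{(0,0),(0,1),(1,2),(2,2)\}$;
- for $i<j$ and vertices $u,u'$, the pair $(y_{i,u},y_{j,u'})$ equals $(1,1)$ only if $u\ne u'$ and $X_{uu'}$ holds at $a$.

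The first two conditions select, for each $i$, exactly one vertex $u$ with $y_{i,u}=1$. The third says that the selected vertices form a $k$-clique. So $a$ is a certain answer iff there is one. ∎

## 5 Rewriting into Expressions

We associate with an expression its Thompson automaton, reading nested tests as symbols. This automaton has linear size and bounded degree, and its underlying undirected graph has treewidth at most 2.

Suppose we replace each state by $c$ copies, and allow transitions only between copies of adjacent states. The result has treewidth less than $3c$. The usual separator property of bounded treewidth then gives:

> **(Sep)** From every set $Z$ of states one can remove at most $3c$ states so that each remaining connected component of $Z$ has at most $|Z|/2$ states.

### 5.1 Upper Bounds

**Proposition 1.** *Let $\alpha$ be an N2RPQ given by an expression of size $n$.*

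1. *If $\mathcal T$ has finite depth, $\alpha$ has a rewriting into an expression of size $2^{O(n)}$. For bounded nesting depth, size $n^{O(1)}$ suffices.*
2. *If $\alpha$ is a 2RPQ, it has a rewriting into an expression of size $2^{O(n)}$ under every $\mathcal T$.*

*Proof.* (1) Apply the construction of Theorem 1 to the Thompson automata. State elimination turns an automaton with $m$ states and labels of size $\lambda$ into an expression of size $2^{O(m)}\lambda$. Multiplying along chains of nested tests gives $2^{O(n)}$.

For the polynomial bound we eliminate states along separators, as in [16]. Let $L(m)$ be the size needed to describe the runs between two given states inside a connected set of at most $m$ states. Apply (Sep) with $c=|W|$. Only boundedly many states are given, removed, or adjacent to a removed state. Between two of them in the same component, place an expression of size $L(m/2)$.

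State elimination on this bounded automaton gives $L(m)=O(L(m/2)+\lambda)$, so $L(m)\le\lambda m^{O(1)}$. Induction on the nesting depth finishes the argument.

(2) As in [7], a walk between individuals consists of steps among individuals and excursions into subtrees at nodes $ag$. Replace each symbol $\sigma$ by $\hat\sigma$. Add a transition $(s,\hat g,s')$ whenever an excursion into the subtree for $g$ leads from $s$ to $s'$. Then eliminate the $O(n)$ states. ∎

### 5.2 Queries without Nesting

With a counter, a short expression can describe the walks of a highly connected graph. The size stays linear if the edges of that graph form boundedly many increasing maps.

**Fact 1** (Bourgain and Yehudayoff [8]; see [14, Theorem 1]). *There is $\eta\in(0,1]$ such that, for infinitely many $N$, there are $O(1)$ strictly increasing partial maps on $\{1,\dots,N\}$ with the following property. The images of each set $X$ with $|X|\le N/2$ together contain at least $(1+\eta)|X|$ elements.*

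**Theorem 4.** *If $\mathcal T$ has infinite depth, then for infinitely many $N$ there is a 2RPQ expression of size $O(N)$ all of whose rewritings into expressions have size $2^{\Omega(N)}$.*

*Proof.* *The graph.* Take the maps of Fact 1 and their inverses. Let $H$ be the multigraph with an edge from $i$ to $f(i)$ for each map $f$. Each edge serves as a fresh role name.

Since $H$ is symmetric, its components are strongly connected. By expansion, $H$ is connected. Moreover, if $|S|<\eta N/4$, then $H-S$ has a *giant* component, with more than $N/2$ vertices. Otherwise some union $X$ of components has between $N/4$ and $N/2$ vertices, and its images lie in $X\cup S$, which is too small.

*The query.* Use Lemma 2(2). Let a map $f$ have edges $e_1,\dots,e_h$ in increasing order, where $e_l$ goes from $i_l$ to $j_l$. Put $i_0=j_0=0$ and
$$F^f_l=(\delta^-)^{i_l-i_{l-1}}\cdot(\pi^-e_l\,\pi\ \cup\ F^f_{l+1})\cdot\delta^{j_l-j_{l-1}},$$
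omitting $F^f_{h+1}$. The exponents telescope, so $F^f_1$ has size $O(N)$. Its words are $(\delta^-)^{i_l}\pi^-e_l\,\pi\,\delta^{j_l}$. Let
$$\alpha=\pi\,\delta\cdot\Big(\bigcup_fF^f_1\Big)^*\cdot\delta^-\pi^-.$$

For a finite graph $\Gamma$ labelled by edges of $H$, let $\mathcal B_\Gamma$ contain a copy of the seed for each node $x$. The edges of $\Gamma$ join the copies $a_x$ of $a$. By $(*)$, the pair $(a_x,a_y)$ is a certain answer iff $\Gamma$ has a directed walk from $x$ to $y$ whose label is a closed walk of $H$ at vertex 1.

*The automata of a rewriting.* Let $q$ be a rewriting into expressions of size $z$. Take a disjunct and assign a seed node to each variable. For each atom, form an automaton with states $(s,u)$, where $s$ is a Thompson state and $u$ a seed node. It starts and ends at the nodes assigned to the variables of the atom. Its transitions come from the Thompson transitions as follows.

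- A symbol $e$ or $e^-$, with $e$ an edge of $H$, is kept between states with second component $a$.
- Any other symbol that is not a nested test becomes a silent transition for each pair of seed nodes that satisfies it.
- A nested test becomes a silent transition at $u$ if it holds at a copy of $u$ in $\mathcal B_P$ for some directed path $P$. We fix such a path, and that node on it, as the *support* of the transition.

This gives finitely many automata. Call one *clean* if every word it accepts is a walk of $H$ or the inverse of one.

**Claim 1.** *For some clean automaton, either all walks of $H$, or all their inverses, are factors of accepted words.*

Suppose not. Since $H$ is strongly connected, we can join the missing walks into one non-empty closed walk $p$ at vertex 1. Then neither $p$ nor $p^-$ is a factor of a word of any clean automaton. Let $P_0$ be the directed path labelled $p^z$. Some disjunct matches in $\mathcal B_{P_0}$ at the two ends of $P_0$. The match determines an automaton and a run for each atom.

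Keep the runs of the clean automata. For each other atom, choose an accepting run whose word is neither a walk nor the inverse of one. Build a graph $\Gamma$ with a node for each variable and, for each atom, a new path that spells its word. An empty word identifies its two ends. Attach a copy of the support wherever a run uses a nested test.

The disjunct matches in $\mathcal B_\Gamma$. Hence $\Gamma$ has a directed walk between the answer variables that is labelled by a walk of $H$. This walk cannot enter a support, since it could not return. Nor can it turn round inside the path of an atom. So it consists of whole paths of atoms, and by the choice of words these atoms are clean.

The clean paths map homomorphically to $P_0$. The walk therefore spells $p^z$ and uses each non-empty path at most once. There are at most $z$ atoms, so one of these paths contains $p$ or $p^-$. This contradiction proves the claim.

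*Counting states.* Take the automaton of Claim 1, inverting it if necessary. Delete the transitions with inverse labels, and then the useless states. All walks of $H$ are still factors of accepted words.

Let $Z_0$ be the set of states that can be reached silently after some letter $e$ and can silently reach some letter $e'$. Any such $ee'$ is a factor of a walk. So each $s\in Z_0$ has a unique vertex $\nu(s)$ at which all these $e$ end and all these $e'$ start. A run inside $Z_0$ that reads a non-empty walk visits only states whose vertex lies on that walk.

We construct sets $Z_t\subseteq Z_0$ and vertex sets $S_t$ with $|Z_t|\le|Z_0|/2^t$ and $|S_t|\le6t$. They have the property that every non-empty walk in the giant component of $H-S_t$ is read by a run inside $Z_t$. This holds with $S_0=\emptyset$, because every walk can be extended at both ends.

Suppose that $6(t+1)<\eta N/4$. Apply (Sep) to $Z_t$ with $c=2$, and add the vertices of the removed states to $S_t$ to get $S_{t+1}$. The new giant component lies in the old one. Each of its walks is read by a run that avoids the removed states, and so stays in one remaining component of $Z_t$.

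A single component reads all these walks. Otherwise we could join one missing walk per component into a walk that none of them reads. Let $Z_{t+1}$ be that component.

The sets $Z_t$ are non-empty, so $|Z_0|\ge2^t$ for all $t<\eta N/24$. Since $|Z_0|=O(z)$, the theorem follows. ∎

### 5.3 Unrestricted Nesting

The construction of Theorem 1 makes several copies of each nested test. In an expression these copies multiply with the nesting depth. We show that this cannot be avoided.

**Theorem 5.** *If $\mathcal T$ has depth at least 1, then for each $k\ge3$ there is an N2RPQ expression of size $O(k)$ all of whose rewritings into expressions contain at least $2^{k-2}$ occurrences of nested tests.*

*Proof.* *The property.* Take fresh roles $e_0$ and, for $1\le j\le k$ and $c\in\{0,1\}$, roles $r_{j,c}$ and $e_{j,c}$ of *level* $j$. In a graph over these roles, define the following properties of nodes.

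- $\psi_0$ holds if the node has an outgoing $e_0$-edge.
- $\chi_{j,c}$ holds if the node starts a directed walk in $r_{j,c}^*e_{j,c}$ on which every $r_{j,c}$-edge ends in a node satisfying $\psi_{j-1}$.
- $\psi_j$ is $\chi_{j,0}\vee\chi_{j,1}$.

For a set $L$ of these roles, the *goal* $G_L$ asks for an outgoing edge with label in $L$. If that label is $r_{j,c}$, the target must also satisfy $\psi_{j-1}$ and $\chi_{j,c}$. All $\psi_j$ and $\chi_{j,c}$ are goals.

*The ABoxes.* Use Lemma 2(1). Given a graph $\Gamma$, add a separate node $o$ with a loop for every role above. Obtain $\mathcal A_\Gamma$ from the seed by replacing $a$ with one copy $a_x$ for each node $x$, and adding the edges of the graph. Each copy inherits the labels, properties and edges of $a$. The second seed node, if there is one, is shared. Copying $a$ affects neither consistency nor the pruning of its children.

Call $a_o$ and the shared node *remote*. Sending every $a_x$ to $a_o$ is a homomorphism from $\mathcal A_\Gamma$ to any $\mathcal A_{\Gamma'}$. So whether a nested automaton can accept from a remote node does not depend on $\Gamma$.

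*The query.* Put $\rho_0=M?$, $\rho_1=\pi$ and $\rho=\rho_0\cup\rho_1$. Let $\varphi_0=\langle\rho^-e_0\rangle$ and
$$\varphi_j=\Big\langle\rho^-\rho\cdot\Big(\big(\textstyle\bigcup_c\rho_c^-\,r_{j,c}\,\rho_c\big)\cdot\varphi_{j-1}\Big)^*\cdot\textstyle\bigcup_c\rho_c^-\,e_{j,c}\Big\rangle.$$
The expression remembers $c$ by standing at $a_x$ or at its child. By induction, $\varphi_j$ holds at either of these nodes iff $x$ satisfies $\psi_j$. The query is $\varphi_k$, and it has size $O(k)$.

*Following a goal.* Let $q$ be a rewriting into expressions of size $z$. Give each occurrence of a nested test its own Thompson automaton, and call the states of these automata *inner*. Below, a *tree* is a finite undirected tree with an orientation and one role on each edge. An inner state *guarantees* a property if, for every tree $\Gamma$ and node $x$ of $\Gamma$, acceptance from that state at $a_x$ in $\mathcal A_\Gamma$ implies that $x$ has the property.

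**Claim 2.** *Let $\Gamma$ be a tree and $x$ a node of it. Suppose that an accepting run is at $a_x$ in an inner state $s$ that guarantees $G_L$. Then the run takes a transition of one of two kinds.*

1. *It stays at $a_x$. Then the next state guarantees $G_L$, or the transition is a nested test whose initial state does.*
2. *It follows forwards an edge with label in $L$. If the label is $r_{j,c}$, the next state guarantees $\psi_{j-1}$ and $\chi_{j,c}$.*

If the run stopped or moved to a remote node, $s$ would accept in the one-node tree, where no goal holds. If it stays at $a_x$ without a nested test, the same transition is available at every copy of $a$, and (1) follows.

Suppose that it uses a nested test and neither of the two states guarantees $G_L$. Glue two counterexample trees at their distinguished nodes. Then $s$ accepts there. But $G_L$ fails, since a directed walk from that node stays in one of the two trees.

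Finally, suppose that the run traverses an edge of $\Gamma$. Take any tree in which the next state accepts at a node $x'$, and attach a new node to $x'$ by such an edge. Then $s$ accepts at the new node, which therefore satisfies $G_L$. This gives (2) and proves the claim.

Runs are finite. So we can *follow* a goal through a run, entering nested tests when needed, until case (2) occurs.

*The trees.* Fix $\vec c\in\{0,1\}^k$. Let $t^0$ be one $e_0$-edge. Let $t^j$ be a directed path of $z+2$ edges $r_{j,c_j}$, followed by one edge $e_{j,c_j}$, with a copy of $t^{j-1}$ rooted at the end of each $r_{j,c_j}$-edge. Write $t_{\vec c}=t^k$. Its root satisfies $\psi_k$, so we can fix a match of $q$ there, together with all its runs.

For a node $x$ of $t_{\vec c}$, let $L_x$ consist of the $r$-roles of levels $k$ and $k-1$, and those $e$-roles of these levels that do not leave $x$.

**Claim 3.** *For some node $x$ of $t_{\vec c}$, the outermost run of some atom uses at $a_x$ a nested test whose initial state guarantees $G_{L_x}$.*

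Suppose not. Form a graph with a node for each variable matched in $t_{\vec c}$. Lay out each maximal non-remote part of each outermost run as a new path, with one edge for each edge of $t_{\vec c}$ traversed. If the part begins or ends the run, identify that end with the node of the variable. Call the result the *skeleton*. It maps homomorphically to $t_{\vec c}$, and only nodes of variables have degree above 2.

For each nested test used at a skeleton node with image $x$, attach there a tree on which the test succeeds and $G_{L_x}$ fails. The match carries over to the resulting graph, with its remote parts unchanged. So a skeleton node whose image is the root satisfies $\psi_k$.

Let $j\in\{k-1,k\}$. Suppose a skeleton node satisfies $\psi_j$, and no $e$-edge of level $j$ leaves its image. An edge that makes $\psi_j$ true there cannot lie in an attached tree, by the choice of these trees. So it is a skeleton edge labelled $r_{j,c_j}$, and its target satisfies $\psi_j$ and $\psi_{j-1}$.

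Repeating this gives a skeleton path of $z+2$ edges of level $k$. Each of its $z+1$ interior nodes also has a skeleton edge of level $k-1$. These nodes are distinct, since their images are, and each has degree at least 3. But there are at most $z$ variables. This proves the claim.

*Descending.* Follow the goal from Claim 3. It leaves $x$ by an $r$-edge of level $k$ or $k-1$. We thus reach an inner state that guarantees $\psi_j$ at the root of a copy of $t^j$, for some $j\ge k-2$.

From such a position, with $j\ge1$, follow $\psi_j$ to the next node of the path. There the state guarantees both $\psi_{j-1}$ and $\chi_{j,c_j}$. Follow both as long as a single state guarantees them. Their sets of roles are disjoint, so they must part at a nested test. One is guaranteed by the initial state of the test, and the other by the state after it.

If $\chi_{j,c_j}$ goes into the test, follow it to the next node of the path and repeat. Each repetition increases the nesting level, so this happens at most $z$ times. We therefore reach a test occurrence $\theta_j$ whose initial state guarantees $\psi_{j-1}$, and whose next state is inner and guarantees $\chi_{j,c_j}$. Continue inside $\theta_j$ with $j-1$.

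This yields occurrences $\theta_{k-2},\dots,\theta_1$, each inside the previous one. The branch of the run that we followed stays in $t_{\vec c}$, and it enters every test that encloses $\theta_1$.

*Counting.* Suppose that $\vec c$ and $\vec c\,'$ yield the same occurrence $\theta_1$, and let $j\le k-2$. The occurrence $\theta_j$ for $\vec c\,'$ encloses or equals $\theta_1$. So the run for $\vec c$ also uses it at a node of $t_{\vec c}$, and its next state accepts there. That node satisfies $\chi_{j,c'_j}$, which is possible in $t_{\vec c}$ only if $c'_j=c_j$. Hence there are at least $2^{k-2}$ different occurrences $\theta_1$. ∎

Theorems 1–5 and Proposition 1 give all entries of Table 1.

## 6 Complexity of Query Answering

**Theorem 6.** *Fix $\mathcal T$. Consider the problem of deciding whether a tuple is a certain answer to a join-on-free CN2RPQ, given by automata, over a consistent ABox. This problem is*

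1. *in P if $\mathcal T$ has finite depth;*
2. *PSpace-complete if $\mathcal T$ has infinite depth and does not fork;*
3. *ExpTime-complete if $\mathcal T$ forks.*

*Hardness holds for a fixed ABox and N2RPQs of nesting depth 1.*

*Proof.* *Upper bounds.* Once the other variables are removed as in Theorem 1, it suffices to check single atoms $\alpha(a,b)$ on individuals. Case 1 follows from Theorem 1, since N2RPQs are evaluated on an ABox in polynomial time.

For the other cases, label the nodes of $\mathcal K_{\mathcal A}$ by sets of states of $\alpha$ and its nested automata. A labelling is *closed* if the following hold.

- Every label contains the final states of the nested automata, and the label of $b$ contains those of $\alpha$.
- If $(s,\sigma,s')$ is a transition without a nested test, $(y,y')$ satisfies $\sigma$, and $s'$ labels $y'$, then $s$ labels $y$.
- If $(s,\langle\beta\rangle,s')$ is a transition, and $s'$ and an initial state of $\beta$ label $y$, then so does $s$.

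The least closed labelling records from which states acceptance is possible. So $(a,b)$ is not a certain answer iff some closed labelling puts no initial state of $\alpha$ at $a$. Each condition concerns one node or one edge.

Call a pair $(\tau,X)$ *good* if a subtree of type $\tau$ has a closed labelling with $X$ at its root. The good pairs form the greatest set with the following property: $X$ meets the node conditions, and each successor $\tau'$ of $\tau$ has a pair $(\tau',X')$ in the set that meets the edge conditions with $X$. Successive elimination computes this set in exponential time. It remains to try all labellings of the nodes of depth at most 2, which takes polynomial space.

If $\mathcal T$ does not fork, each type has at most one successor in its own strongly connected component of the type graph. To test $(\tau,X)$, guess labels along the unique path within that component. Stop when the path ends or has more steps than there are pairs, so that a pair has repeated. Test the other successors recursively, trying each $X'$. The recursion depth depends only on $\mathcal T$, so Savitch's theorem gives polynomial space.

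*PSpace-hardness.* Use Lemma 2(2), and take a quantified Boolean formula with $m$ variables. Number the leaves of its assignment tree $0,\dots,2^m-1$ from left to right. The automaton stands at $v_t$ when it considers leaf $t$.

We evaluate the formula from left to right. At leaf $t$, compute the value $\gamma$ of the matrix. Climb while the current node is a right child, or $\gamma$ decides the quantifier of its parent (true for $\exists$, false for $\forall$). If the root is reached, the formula has value $\gamma$. Otherwise we stop at a left child of some height $h$, and continue with the next leaf divisible by $2^h$.

That leaf is the leftmost one below the right sibling. By induction, whenever a right child lies on the path to the current leaf, its left sibling does not decide their parent. So every node on the climb has value $\gamma$, and the procedure is correct.

Following [17], the automaton accesses $t$ through its residues modulo the first $m$ primes. By $(*)$, for $j<p$ the test $\langle(\delta^-)^j((\delta^-)^{p})^*\pi^-\rangle$ holds at $v_t$ iff $t\equiv j\pmod p$. Chiu, Davida and Litow [12] showed that the binary representation of a number below the product of these primes is computable from its residues in logarithmic space. Hence so are $\gamma$, the outcome of the climb, and divisibility by $2^h$.

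The states of our automaton are the polynomially many configurations of these computations. It reads a residue by branching on the tests, and increments $t$ by $\delta$. It starts with $\pi$, and ends with $(\delta^-)^*\pi^-$ if the formula is true. So $(a,a)$ is a certain answer iff the formula is true.

*ExpTime-hardness.* As in [4], the query traverses an alternating computation and checks it by nested tests. Here the computation is stored in a binary stack. Use Lemma 2(3), and regard $v_x$ as the stack with contents $x$. The word $\delta_i$ pushes the bit $i$, and
$$\delta_i^-\cdot\langle(\delta_0^-\cup\delta_1^-)^*\pi^-\rangle$$
pops it. Indeed, starting from $v_x$, the test forces the target to be some $v_y$, and then $v_{yi}=v_x$. Likewise, a nested test can run an NFA down the stack, reading $\delta_i^-$ for $i$ and finishing with $\pi^-$.

Fix an alternating Turing machine with linear space and an ExpTime-hard word problem [11]. We may assume that all branches halt and that each non-halting configuration has two successors. Encode configurations as blocks of $m$ bits, one of which says whether the block is a first or second successor.

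That the top block is the indicated successor of the block below is a conjunction of polynomially many conditions, each on boundedly many of the top $2m$ bits. Each condition is one nested test of size $O(m)$. So the automaton can push a successor by guessing $m$ bits and testing them. It can also test the kind of the top two blocks, and whether only one block remains.

After $\pi$, the automaton pushes the initial configuration and performs a depth-first search, starting in the first of two modes.

- *Visit.* If the top block is accepting, return. If it is existential, push either successor and visit. If it is universal, push the first successor and visit.
- *Return.* If one block remains, pop it and accept with $\pi^-$. If the top block is the first successor of a universal one, replace it by the second and visit. Otherwise pop it and return.

The automaton has polynomial size and nesting depth 1. It connects $a$ to $a$ iff the machine accepts. ∎

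## 7 Conclusion

For each DL-Lite$_{PG}$ TBox and each row of Table 1, we have determined whether polynomial-size navigational rewritings exist. At finite essential depth, join-on-free queries can be rewritten without enumerating sets of states, and the result is a polynomial expression if the nesting depth is bounded. At infinite depth, no algorithm with this target language avoids a superpolynomial blow-up. At every positive depth, the polynomial bounds fail once the join-on-free restriction is dropped.

Three questions remain open. We do not know the optimal exponent in Theorems 2 and 3. Our size lower bounds use a growing number of fresh names, and the case of a fixed vocabulary is not settled. They also concern unions of CN2RPQs, so they do not cover GQL features such as negation. For richer targets, Theorem 6 gives a conditional limit: at infinite depth, N2RPQs given by automata cannot be rewritten in polynomial time into any language with evaluation in NP, unless NP = PSpace.
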